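# Causal whitening with Full AdaGrad and confidence ellipsoids under arbitrary martingale noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godichon-Baggioni, Lu and Portier estimate the Full AdaGrad matrix $\Sigma^{-1/2}$ by a Robbins–Monro recursion. We ask what this recursion can achieve when there is no limiting covariance $\Sigma$. With logarithmically many changes of frame, it produces weights that depend only on the past and whiten any bounded sequence as well as the matrix computed in hindsight. The comparison holds in the Loewner order, with a loss arbitrarily close to one. No rule with symmetric positive weights has this property. We deduce that the usual $\chi^2$ ellipsoid for a mean vector remains valid under arbitrary, unknown and adaptively chosen conditional covariances, once its center is moved and a ridge is added. The corresponding finite-sample bound has no log-determinant, condition number or iterated logarithm.

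## 1 Introduction

Adaptive gradient methods multiply each stochastic gradient $g_t\in\mathbb R^d$ by a matrix learned from the data. Full AdaGrad (Duchi et al., 2011) uses the inverse square root of $\mathcal G_t=\sum_{s\le t}g_sg_s^T$. To avoid computing this root at every step, Godichon-Baggioni, Lu and Portier (2024) use a truncated version of

$$A_t=A_{t-1}-\gamma_t\left(A_{t-1}g_tg_t^TA_{t-1}-I\right).\tag{1}$$

For i.i.d. data, they prove that $A_t\to\Sigma^{-1/2}$, where $\Sigma$ is the covariance of the gradient at the minimizer.

When data are collected adaptively, the conditional covariance may change at every step and have no limit. There is still a natural benchmark, namely $\widehat\Sigma_N^{-1/2}$, where $\widehat\Sigma_N=(\mathcal G_N+\lambda I)/N$. Used as a constant weight $W_t$, this matrix satisfies, with $\varepsilon=0$,

$$\frac1N\sum_{t=1}^NW_tg_tg_t^TW_t^T\preceq(1+\varepsilon)I,\qquad \overline W_N\widehat\Sigma_N\overline W_N^T\succeq(1-\varepsilon)I,\tag{2}$$

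where $\overline W_N$ is the average weight. The first inequality bounds the variance of the weighted vectors. The second says that the weights are, on average, as large as the benchmark in every direction. However, the benchmark is only known at time $N$. *Can weights computed from the past satisfy (2) on every bounded sequence?*

We prove that they can, with $\lambda$ independent of $N$ and $d$. It suffices to restart (1) each time the sample size doubles, in a suitably rotated frame. We also prove that symmetric positive weights cannot, already for $d=2$.

The question matters for inference. Let $Y_1,\dots,Y_N$ have common conditional mean $\theta^*$. The Wald ellipsoid centered at the sample mean may then be invalid, and there are three main remedies.

- One can assume that the design stabilizes (Guo and Xu, 2026; Shen et al., 2026).
- One can weight each observation by its inverse conditional standard deviation (Luedtke and van der Laan, 2016; Hadad et al., 2021; Bibaut et al., 2021; Leiner et al., 2025, 2026). The conditional variances must then be essentially known or consistently estimated.
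- One can enlarge the ellipsoid by a self-normalized inequality. The squared radius then contains a log-determinant (Abbasi-Yadkori et al., 2011; Chugg and Ramdas, 2025; Janz, 2026), or a log-condition number and an iterated logarithm (Whitehouse et al., 2023). These terms can be of order $d\ln N$.

We show that, at a fixed sample size, none of these costs is necessary. For noise bounded by $B$, our weighted mean satisfies

$$\sqrt N\,\big\|\widehat\Sigma_N^{-1/2}(\widehat\theta_N-\theta^*)\big\|\le(1+\varepsilon)\big(\sqrt d+\sqrt{2x}\big)$$

with probability at least $1-4e^{-x}$. Here $\widehat\Sigma_N$ is the ordinary sample covariance plus $\lambda I/N$, with $\lambda=O(\varepsilon^{-5}B^2x)$. Moreover, $d$ can be replaced by an effective dimension, and the exact $\chi^2_d$ quantile is asymptotically valid.

Several ingredients come from earlier work. Summing a stochastic approximation to obtain a pathwise identity is the principle of adaptive conformal inference (Gibbs and Candès, 2021). Fixing a quadratic variation through the weights is the principle of Hadad et al. (2021). Updating a whitening matrix by left multiplication appears in Cardoso and Laheld (1996). The new point is the second inequality in (2), for matrices that do not commute.

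Section 2 sets the framework. Section 3 contains the algorithm and its deterministic guarantees, and Section 4 the confidence ellipsoids. Section 5 treats stochastic optimization and a streaming version. Section 6 gathers the proofs.

## 2 Framework

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the Loewner order. Weights $W_t\in\mathbb R^{d\times d}$ are *causal* if $W_t$ is a function of $g_1,\dots,g_{t-1}$. For $\lambda>0$, set

$$\widehat\Sigma_t=\frac{\mathcal G_t+\lambda I}{t},\qquad \overline W_t=\frac1t\sum_{s\le t}W_s,$$

$$Q_t=\frac1t\sum_{s\le t}W_sg_sg_s^TW_s^T,\qquad U_t=\big(\overline W_t\widehat\Sigma_t\overline W_t^T\big)^{1/2}.$$

In Section 3, the sequence $(g_t)$ is arbitrary. In Section 4, we observe

$$Y_t=\theta^*+\xi_t+b_t,$$

where $(\xi_t)$ is a martingale difference sequence for a filtration $(\mathcal F_t)$ and $(b_t)$ is adapted. We use one of the following assumptions.

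**Assumption 1.** For all $t$, $b_t=0$ and $\|\xi_t\|\le B$ almost surely.

This is the usual setting of empirical Bernstein inequalities.

**Assumption 2.** $\mathbb E\max_{t\le N}\|\xi_t\|^2\le B^2$ and $\mathbb E\sum_{t\le N}\|b_t\|\le B$.

Here $B$ and the law of the data may depend on $N$. The term $b_t$ will absorb linearization errors. Neither assumption requires the conditional covariances to converge, to vary slowly or to be invertible.

## 3 An Aligned Full AdaGrad algorithm

### 3.1 The Robbins–Monro recursion on an arbitrary sequence

We first describe (1) with a constant step.

**Lemma 3.1.** *Let $\gamma>0$, $m>1$, $A_0=I$ and $A_k=A_{k-1}-\gamma(A_{k-1}h_kh_k^TA_{k-1}-I)$. Suppose that $\gamma h_k^TA_{k-1}h_k\le1/m$ for all $k\le n$. Set*

$$c_n=1+\gamma n,\qquad \Gamma_n=\frac m{m-1}\sum_{k=1}^nh_kh_k^T,\qquad \overline A=\frac1n\sum_{k=0}^{n-1}A_k .$$

*Then the matrices $A_k$ are positive definite, and*

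- *(a) $\sum_{k=1}^nA_{k-1}h_kh_k^TA_{k-1}=\gamma^{-1}(c_nI-A_n)$;*
- *(b) $\overline A\succeq\sqrt n\,\big(\Gamma_n+(1+\gamma^{-1})I\big)^{-1/2}$;*
- *(c) $A_n\succeq(c_n^{-1}I+\gamma\Gamma_n)^{-1}$;*
- *(d) $A_n\preceq(n/\ell)\overline A+(1+\gamma\ell)I$ for every integer $\ell\ge1$.*

Parts (a) and (b) resemble the two inequalities in (2). To obtain the second one, we would have to square (b), and squaring does not preserve the Loewner order. We therefore change the frame.

### 3.2 The aligned recursion

Fix an integer $m\ge20$ and let $t_j=m2^j$ for $j\ge0$. For $t\le m$, take $W_t=\sqrt{m/\lambda}\,I$. At time $t_j$, set

$$L_j=U_{t_j}^{-1}\overline W_{t_j},\qquad A_{j,0}=I.\tag{3}$$

For $1\le k\le t_j$, write $h=L_jg_{t_j+k}$ and $A=A_{j,k-1}$, and define

$$W_{t_j+k}=AL_j,\qquad A_{j,k}=A-2^{-j}\left(Ahh^TA-I\right)\mathbf 1_{\{h^TAh\le2^j/m\}}.\tag{4}$$

Thus each epoch runs the truncated recursion of Godichon-Baggioni et al. (2024). Since $L_j\widehat\Sigma_{t_j}L_j^T=I$, the frame $L_j$ is $\widehat\Sigma_{t_j}^{-1/2}$ followed by an orthogonal map. This map is chosen so that the past average weight, read in the new frame, is symmetric positive definite.

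The truncation gives $0\prec A_{j,k}\preceq(m+1)I$. Hence $\overline W_{t_j+k}$ is a positive definite matrix times $L_j$, and by induction all the inverses exist. Since $L_j^TL_j=\widehat\Sigma_{t_j}^{-1}$, every sequence satisfies

$$\|L_j\|^2\le t_j/\lambda,\qquad \|W_t\|\le(m+1)\sqrt{t/\lambda}.\tag{5}$$

The products $AL_j$ need not be formed. Processing $N$ vectors therefore takes $O(Nd^2+d^3\ln N)$ operations.

Define the effective dimension

$$d_N=\operatorname{tr}\big(\mathcal G_N(\mathcal G_N+\lambda_0I)^{-1}\big)\le d,\qquad\lambda_0=\frac{\lambda}{2m^2}.$$

**Theorem 3.1.** *Let $N\ge m$, and let $g_1,\dots,g_N$ be any vectors such that $2m^3\max_t\|g_t\|^2\le\lambda$. Then the weights (3)–(4) satisfy*

$$Q_N\preceq\Big(1+\frac2m\Big)I,\qquad \overline W_N\widehat\Sigma_N\overline W_N^T\succeq\Big(1-\frac5m\Big)I,\tag{6}$$

*and $\operatorname{tr}Q_N\le(1+2/m)\,d_N$. If $N\ge m^2$, then also*

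$$Q_N\succeq I-m^{-1/2}(U_N+8I).\tag{7}$$

Inequality (6) answers the question of the introduction. Inequality (7) says that whitening can be incomplete only in directions where the weights greatly exceed the benchmark.

### 3.3 Symmetric weights are not enough

The weights (4) are not symmetric, unlike those of AdaGrad, of its variants with exponential forgetting, or of (1). The next theorem shows that no such rule could be used instead.

**Theorem 3.2.** *Let $d=2$. There is $\varepsilon>0$ with the following property. If $N\ge(1+\lambda)/\varepsilon$, no causal rule with symmetric positive semidefinite weights satisfies (2) at both times $N$ and $2N$ for all sequences with $\|g_t\|\le1$.*

## 4 Confidence ellipsoids without variance stabilization

### 4.1 Moving the center of the Wald ellipsoid

Let $\overline Y_t$ be the sample mean. We run (3)–(4) on

$$g_1=0,\qquad g_t=\sqrt{1-1/t}\,\big(Y_t-\overline Y_{t-1}\big).$$

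With this choice, $\mathcal G_N=\sum_{t\le N}(Y_t-\overline Y_N)(Y_t-\overline Y_N)^T$, so $\mathcal G_N/N$ is the sample covariance. Define

$$\widehat\theta_N=\Big(\sum_{t\le N}W_t\Big)^{-1}\sum_{t\le N}W_tY_t,\qquad \mathcal E_N=\sqrt N\,\big\|\widehat\Sigma_N^{-1/2}(\widehat\theta_N-\theta^*)\big\|.\tag{8}$$

**Theorem 4.1.** *Suppose that Assumption 1 holds. Let $N\ge m\ge20$, $x\ge1$ and $\lambda\ge3m^5B^2x$. Then, for every $D>0$,*

$$\mathbb P\left[\mathcal E_N>\Big(1+\frac9m\Big)\big(\sqrt D+\sqrt{2x}\big)\ \text{ and }\ d_N\le D\right]\le4e^{-x}.$$

The condition $d_N\le D$ always holds for $D=d$. The ridge $\lambda$ depends on neither $N$ nor $d$. The next theorem reaches the exact quantile and allows unbounded noise.

**Theorem 4.2.** *Let $d$ be fixed and $N\to\infty$. Suppose that Assumption 2 holds, that $m\to\infty$ with $m^2\le N$, and that $m^3B^2/\lambda\to0$. Then, for every $q>0$,*

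$$\liminf_{N\to\infty}\ \mathbb P\big[\mathcal E_N^2\le q\big]\ge\mathbb P\big[\chi^2_d\le q\big].\tag{9}$$

*Suppose in addition that $\lambda=O(N)$, $\mathbb E[\xi_t\xi_t^T\mid\mathcal F_{t-1}]\succeq cI$ and $\mathbb E\|\xi_t\|^2\le C$, for positive constants $c$ and $C$. Then*

$$\sqrt N\,\overline W_N(\widehat\theta_N-\theta^*)\xrightarrow{\ \mathcal L\ }\mathcal N(0,I).\tag{10}$$

Since the law may depend on $N$, (9) is uniform over all laws satisfying Assumption 2. If $\lambda/\lambda_{\min}(\mathcal G_N)\to0$ in probability, the ridge can be removed from $\mathcal E_N$. The confidence region is then exactly a translate of the Wald ellipsoid.

The quantile in (9) cannot be reduced, because the sample mean is minimax for i.i.d. Gaussian data. A ridge of order at least $B^2$ is also necessary in general. Indeed, let the $Y_t$ be i.i.d., equal to a vector $v$ of norm $B$ with probability $1/N$ and to $0$ otherwise. All observations then vanish with probability close to $1/e$, while $\theta^*=v/N$.

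### 4.2 Two natural centers that do not work

The sample mean cannot replace $\widehat\theta_N$. The following construction adapts an idea from adaptive regression (Lattimore, 2023).

**Proposition 4.1.** *Let $d\ge2$ and $\lambda>0$. There are observations satisfying Assumption 1 with $B=1$ such that, almost surely,*

$$N\big\|\widehat\Sigma_N^{-1/2}(\overline Y_N-\theta^*)\big\|^2\ge(d-1)\ln\Big(1+\frac N{(d-1)(1+\lambda)}\Big).$$

The oracle weights $W_t=\Sigma_t^{-1/2}$, where $\Sigma_t$ is the true conditional covariance, do not work either. These are the weights that Leiner et al. (2025) estimate. They give a valid region, but it can be much longer than the Wald ellipsoid.

To see this, take an integer $s\ge2$ and independent observations. Let a fraction $s^{-2}$ of them have $\Sigma_t^{-1/2}=M_1$ and the others $\Sigma_t^{-1/2}=M_0$, where

$$M_1=\begin{pmatrix}1+s^2&-s\\-s&1\end{pmatrix},\quad M_0=\begin{pmatrix}1&0\\0&\frac1{s^2-1}\end{pmatrix},\quad\text{so that}\quad\overline W_N=\begin{pmatrix}2&-1/s\\-1/s&2/s^2\end{pmatrix}.$$

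The weighted mean has covariance $\overline W_N^{-2}/N$. Its first coordinate has variance $(4+s^2)/(9N)$, against $2/N$ for the sample mean. The ratio is unbounded. By Jensen's inequality, such a loss cannot occur in dimension one.

## 5 Applications

### 5.1 Stochastic optimization with adaptively sampled data

Let $F$ be twice differentiable on a compact convex set $\Theta$, with a Lipschitz Hessian bounded below by $\mu I\succ0$. Suppose that $\nabla F(\theta^*)=0$ for some $\theta^*\in\Theta$. At time $t$, we observe a gradient $\nabla_t=\nabla F(\theta_{t-1})+\epsilon_t$ and a symmetric matrix $H_t=\nabla^2F(\theta_{t-1})+\epsilon'_t$.

**Assumption 3.** The sequences $(\epsilon_t)$ and $(\epsilon_t')$ are martingale differences and, for some $0<\alpha<1/2$,

$$\mathbb E\|\epsilon_t\|^2+\mathbb E\|\epsilon'_t\|^2\le Ct^\alpha,\qquad\mathbb E\max_{s\le t}\|\epsilon_s\|^2\le Ct^{2\alpha}.$$

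Bounded moments of any order $p>2$ are sufficient. The assumption also covers importance-weighted M-estimation in a contextual bandit, when the loss has bounded first and second derivatives and the importance ratios are $O(t^\alpha)$.

Let $\theta_t$ be the projection of $\theta_{t-1}-\nabla_t/(\mu t)$ on $\Theta$. Set $\widehat H_0=\mu I$. When $t$ is a power of two, let $\widehat H_t$ be the Frobenius projection of $t^{-1}\sum_{s\le t}H_s$ on $\{H\succeq\mu I\}$. Otherwise, keep its previous value.

**Corollary 5.1.** *Under Assumption 3, apply (8) to $Y_t=\theta_{t-1}-\widehat H_{t-1}^{-1}\nabla_t$, with $m=20+\lceil\ln N\rceil$ and $\lambda=N/\ln N$. Then (9) holds.*

Here $\widehat\Sigma_N$ is a sandwich-type covariance estimate, and the ridge $\lambda/N$ tends to zero. The sampling policy is arbitrary, subject to an exploration rate $t^{-\alpha}$ with $\alpha<1/2$.

For comparison, Leiner et al. (2025) do not require convexity, but they assume sampling probabilities bounded away from zero and consistent estimates of the conditional covariances. For a scalar target, the variance estimator of Bibaut et al. (2021) requires $\alpha<1/3$ and an entropy bound on the class of policies.

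### 5.2 A streaming version

Following Godichon-Baggioni et al. (2024), we may first average the observations over blocks of size $n$. Assumptions 1 and 2 are inherited by the block means. Theorems 4.1 and 4.2 therefore apply to these $N/n$ vectors, with their own sample covariance. For $n=d$, computing the estimate and its ellipsoid from the $Y_t$ takes $O(Nd+d^3\ln N)$ operations.

## Conclusion

Once its frame is aligned with the past weights, the Full AdaGrad recursion matches hindsight whitening on every bounded sequence. Symmetric weights cannot do so. As a result, adaptive covariances require no first-order enlargement of the Wald ellipsoid.

Our confidence statements concern a fixed sample size, whereas the self-normalized inequalities cited above are uniform in time. They also rely on a common conditional mean or a fixed objective $F$, so they do not cover least squares with an arbitrary adaptive design. We have not optimized the powers of $m$ in the ridge or studied the method numerically.

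## 6 Proofs

We use three classical results.

- On positive definite matrices, $M\mapsto M^{1/2}$ is increasing, $M\mapsto M^{-1}$ is decreasing, and $M\mapsto M^{-1/2}$ is decreasing and convex (Bhatia, 1997, Chapter V).
- If the martingale differences $\xi_s\in\mathbb R^d$ satisfy $\|\xi_s\|\le B$, then $\mathbb P[\|\sum_{s\le t}\xi_s\|\ge r]\le2e^{-r^2/(2tB^2)}$ (Pinelis, 1994).
- If a real martingale difference array satisfies $\mathbb E\max_t\Delta_t^2\to0$ and $\sum_t\Delta_t^2\to1$ in probability, then $\sum_t\Delta_t$ converges in law to $\mathcal N(0,1)$ (McLeish, 1974).

### 6.1 Proof of Theorem 3.1

Sums over $j$ run over the epochs with $t_j<N$. Let $n_j=\min(t_j,N-t_j)$, so that

$$m+\sum_j(n_j+2^j)\le(1+2/m)N.\tag{11}$$

By (5), at every step of (4),

$$2^{-j}h^TAh\le m(m+1)\max_t\|g_t\|^2/\lambda\le1/m.$$

The truncation is therefore inactive, and Lemma 3.1 applies in epoch $j$ with $\gamma=2^{-j}$.

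**Upper bound on $Q_N$.** We have $\mathcal G_m\preceq\lambda_0I$. The first $m$ steps thus contribute $(m/\lambda)\mathcal G_m\preceq mI$ to $NQ_N$. By (a), epoch $j$ contributes at most $(n_j+2^j)I$. Then (11) gives the first inequality in (6).

**Trace of $Q_N$.** Every eigenvalue $y$ of $\mathcal G_m$ satisfies $y/\lambda\le y/(y+\lambda_0)$. The first $m$ steps thus contribute at most $md_N$ to $N\operatorname{tr}Q_N$. By (a) and (c), epoch $j$ contributes at most

$$(n_j+2^j)\operatorname{tr}\big(M(I+M)^{-1}\big),\qquad M=c_{n_j}\gamma\,\Gamma_{n_j}.$$

Use (5), $c_{n_j}\le m+1$ and $\gamma t_j=m$. The $i$-th eigenvalue of $M$ is at most the $i$-th eigenvalue of $\mathcal G_N$ multiplied by $\frac{m^2(m+1)}{(m-1)\lambda}\le\lambda_0^{-1}$. The last trace is therefore at most $d_N$, and (11) gives the claim.

**Lower bound on $U_N$.** Set $\delta=2/m$ and $\kappa^2=(1-1/m)(1-\delta)$. We prove by induction that $U_{t_j}\succeq\kappa I$. For $j=0$, we have $U_m^2=I+\mathcal G_m/\lambda\succeq I$.

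Assume the bound at $t=t_j$. Let $1\le n\le n_j$ and $\rho=n/t\le1$. With the notation of Lemma 3.1 for the first $n$ steps of the epoch, define

$$S=\frac1n\sum_{k\le n}h_kh_k^T,\qquad X=\frac{U_t+\rho\overline A}{1+\rho},\qquad T=\frac{I+\rho S}{1+\rho}.$$

By (3) and (4), $\overline W_{t+n}=XL_j$ and $L_j\widehat\Sigma_{t+n}L_j^T=T$. Since $X$ is symmetric,

$$U_{t+n}^2=XTX.\tag{12}$$

This matrix has the same eigenvalues as $T^{1/2}X^2T^{1/2}$, so it suffices to compare $X^2$ with $T^{-1}$.

Since $1+2^j\le\delta t$, part (b) gives

$$\overline A\succeq\kappa R^{-1},\qquad R=\big((1-\delta)(S+\delta\rho^{-1}I)\big)^{1/2}.$$

Instead of squaring this inequality, we use $(X-\kappa I)^2\succeq0$:

$$X^2\succeq2\kappa X-\kappa^2I\succeq\kappa^2\,\frac{(1-\rho)I+2\rho R^{-1}}{1+\rho}.\tag{13}$$

The matrices $R$ and $T$ are both functions of $S$. If $\rho=1$, the arithmetic–geometric mean inequality gives $R\preceq(I+S)/2=T$. Then (13) yields $X^2\succeq\kappa^2T^{-1}$, that is, $U_{2t}\succeq\kappa I$. This completes the induction.

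For general $\rho\le1$ and $r>0$, we have the identity

$$\Big(1-\rho+\frac{2\rho}r\Big)(1+\rho r^2)-(1+\rho)^2=\rho(r-1)^2\Big(1-\rho+\frac2r\Big)\ge0.$$

Moreover, $I+\rho R^2\preceq(1+\delta)(I+\rho S)$. Hence (13) gives

$$X^2\succeq\kappa^2(1+\rho)(I+\rho R^2)^{-1}\succeq\frac{\kappa^2}{1+\delta}T^{-1}.$$

Since $\kappa^2/(1+\delta)\ge1-5/m$, the second inequality in (6) follows.

**Lower bound on $Q_N$.** By (12), $U_{t+n}^2\succeq X^2/(1+\rho)$. Taking square roots,

$$(t+n)^{3/2}U_{t+n}\succeq t^{3/2}U_t+\sqrt t\,n\overline A.$$

Let $\overline A_j$ be the average over the $n_j$ steps of epoch $j$. Summing over epochs gives

$$\sum_j\sqrt{t_j}\,n_j\overline A_j\preceq N^{3/2}U_N.$$

Apply (d) with $\ell=2^jk_j$, where $k_j=\lceil\sqrt{mN/t_j}\,\rceil\le2\sqrt{mN/t_j}$. Since $\sum_j\sqrt{t_j}\le3.5\sqrt N$,

$$\sum_j2^j(A_{j,n_j}-I)\preceq\sum_j\Big(\sqrt{\frac{t_j}{mN}}\,n_j\overline A_j+2\sqrt{\frac{Nt_j}m}\,I\Big)\preceq\frac N{\sqrt m}(U_N+7I).$$

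By (a), $NQ_N\succeq(N-m)I-\sum_j2^j(A_{j,n_j}-I)$. Finally $m/N\le m^{-1/2}$, which proves (7). ∎

### 6.2 Proof of Theorem 3.2

Suppose that the statement fails. Then such rules exist along a sequence with $\varepsilon\to0$, $N\to\infty$ and $\lambda/N\to0$. By rescaling, we may replace the bound $\|g_t\|\le1$ by any fixed bound. Set

$$P=\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\quad J_0=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad\Sigma=P^2,\quad S=-P(J_0P+PJ_0)P.$$

For a small $u>0$, let $\Sigma_\pm=\Sigma\pm uS$. Let the $\zeta_t$ be i.i.d. and uniform on $\{-1,1\}^2$. Take $g_t=\Sigma_-^{1/2}\zeta_t$ for $t\le N$ and $g_t=\Sigma_+^{1/2}\zeta_t$ for $N<t\le2N$. Denote by $W_-$ and $W_+$ the average weights on these two halves.

**Limit as $N\to\infty$.** Causality and the convexity of $W\mapsto W\Sigma_\pm W$ give

$$\mathbb E[W_-\Sigma_-W_-]\preceq\mathbb EQ_N,\qquad\tfrac12\mathbb E[W_-\Sigma_-W_-+W_+\Sigma_+W_+]\preceq\mathbb EQ_{2N}.$$

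Thus $(W_-,W_+)$ is tight. Also, $\widehat\Sigma_N\to\Sigma_-$ and $\widehat\Sigma_{2N}\to\Sigma$ in probability. Pass to a limit in law along a subsequence, keep the same notation, and set $W=(W_-+W_+)/2$. By Fatou's lemma, almost surely,

$$\mathbb E[W_-\Sigma_-W_-]\preceq I\preceq W_-\Sigma_-W_-,$$

$$\tfrac12\mathbb E[W_-\Sigma_-W_-+W_+\Sigma_+W_+]\preceq I\preceq W\Sigma W.$$

The first line forces $W_-\Sigma_-W_-=I$, so $W_-=\Sigma_-^{-1/2}$. Write $W_\pm=W\pm uJ$ with $J$ symmetric. Expanding the second line gives

$$I\preceq\mathbb E[W\Sigma W]\preceq I-u^2\,\mathbb ER,\qquad R=J(\Sigma+2uS)J+JSW_-+W_-SJ.\tag{14}$$

**Limit as $u\to0$.** By (14), $\mathbb ER\preceq0$. Taking traces shows that $\mathbb E\|J\|^2=O(1)$, and then (14) gives $\mathbb E[W\Sigma W]=I+O(u^2)$. Let $\overline J=\mathbb EJ$. Since $W=W_-+uJ$ and $W_-\Sigma W_-=I+uW_-SW_-$, we obtain

$$W_-SW_-+\overline J\Sigma W_-+W_-\Sigma\overline J=O(u).$$

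As $W_-\to P^{-1}$, it follows that $(\overline J-J_0)P+P(\overline J-J_0)\to0$. Since $P\succ0$, this implies $\overline J\to J_0$. Jensen's inequality in $\mathbb ER\preceq0$ now yields

$$J_0P^2J_0+J_0SP^{-1}+P^{-1}SJ_0\preceq0.$$

With $K=J_0P=\begin{pmatrix}0&1\\0&1\end{pmatrix}$, the left-hand side equals

$$-\big(KK^T+K^2+(K^T)^2\big)=-\begin{pmatrix}1&2\\2&3\end{pmatrix}.$$

This matrix has determinant $-1$, so it is not negative semidefinite. This is a contradiction. ∎

### 6.3 Proof of Theorem 4.1

Set $\Delta_t=N^{-1/2}W_t\xi_t$, $Z_t=\sum_{s\le t}\Delta_s$ and $V_t=\sum_{s\le t}\Delta_s\Delta_s^T$. The $\Delta_t$ are martingale differences. We keep $b_t$ in the first two steps, for later use. By (8),

$$\sqrt N\,\overline W_N(\widehat\theta_N-\theta^*)=Z_N+N^{-1/2}\sum_{t\le N}W_tb_t=:Z_N',\qquad\mathcal E_N=\|U_N^{-1}Z'_N\|.\tag{15}$$

**Comparison of $V_N$ and $Q_N$.** Let $\omega$ be the Frobenius distance between the $d\times N$ matrices with columns $\Delta_t$ and $N^{-1/2}W_tg_t$. Then

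$$\begin{gathered}\|V_N\|^{1/2}\le\|Q_N\|^{1/2}+\omega,\qquad(\operatorname{tr}V_N)^{1/2}\le(\operatorname{tr}Q_N)^{1/2}+\omega,\\ \|V_N-Q_N\|\le\omega\big(2\|Q_N\|^{1/2}+\omega\big).\end{gathered}\tag{16}$$

Denote running means by bars, with $\overline\xi_0=\overline b_0=0$. The definition of $g_t$ gives

$$\sqrt t\,\|g_t-\xi_t\|\le\|\xi_t\|+\sqrt{t-1}\,\big(\|\overline\xi_{t-1}\|+\|b_t\|+\|\overline b_{t-1}\|\big).$$

By (5) and Minkowski's inequality,

$$\omega\le\frac{m+1}{\sqrt\lambda}\Big(\max_{t\le N}\|\xi_t\|+\Xi+2\sum_{t\le N}\|b_t\|\Big),\qquad\Xi^2=\frac1N\sum_{t=0}^{N-1}t\|\overline\xi_t\|^2.\tag{17}$$

**Deviation of $Z_N$.** We use the following lemma. Its potential is the Gaussian mixture of de la Peña et al. (2004). See Janz (2026) for related bounds on the norm of a martingale.

**Lemma 6.1.** *Let $(\Delta_t)$ be any martingale differences with $\|\Delta_t\|\le\eta$, and define $Z_t$ and $V_t$ as above. Let $a,x>0$ and $0<r<1/3$, and set $s=\sqrt{2x}/a$ and $c=(1-3r)^{-1}$. If $2x(1+s)\eta^2\le r^2$, then*

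$$\mathbb P\big[\|Z_N\|>a+\sqrt{2x},\ cV_N\preceq I,\ c\operatorname{tr}V_N\le a^2\big]\le e^{-x}.$$

Under Assumption 1, $\|g_t\|\le2B$, so Theorem 3.1 applies. By (5), $\|\Delta_t\|\le\eta:=(m+1)B/\sqrt\lambda$, and

$$\eta^2x\le\frac{(m+1)^2}{3m^5}.$$

Integrating Pinelis' inequality gives $\mathbb E\exp(t\|\overline\xi_t\|^2/(4B^2))\le3$. By the inequalities of Jensen and Markov, $\Xi\le2B\sqrt x$ outside an event of probability at most $3e^{-x}$. In that case, (17) gives $\omega\le3\eta\sqrt x\le1/m$.

Set $\sigma=1+2/m$ and $a=\sqrt D+\sqrt{2x}/m$. If $\omega\le1/m$ and $d_N\le D$, then Theorem 3.1 and (16) give

$$V_N\preceq\sigma^2I,\qquad\operatorname{tr}V_N\le\sigma^2a^2.$$

Apply Lemma 6.1 to $\Delta_t/(\sigma\sqrt c)$ with $r=1/m$. Its condition holds, because $s\le m$ and $2(m+1)^3\le3m^3$. Outside an event of total probability at most $4e^{-x}$, the bound $d_N\le D$ therefore implies, by (6) and (15),

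$$\mathcal E_N\le\frac{(1+2/m)(1+1/m)}{\sqrt{(1-3/m)(1-5/m)}}\big(\sqrt D+\sqrt{2x}\big).$$

The prefactor is convex in $1/m$, equals $1$ at $0$, and is less than $1.45$ at $1/20$. It is thus at most $1+9/m$. ∎

### 6.4 Proof of Theorem 4.2

By Assumption 2, $\max_t\|g_t\|=O_P(B)$. The conclusions of Theorem 3.1 thus hold with probability tending to one. Since $\mathbb E\,\Xi^2\le B^2$, (17) gives $\omega=o_P(1)$. Using (5), (15) and (16), we get

$$V_N-Q_N=o_P(1),\qquad Z_N'-Z_N=o_P(1),\qquad\mathbb E\max_{t\le N}\|\Delta_t\|^2\to0.$$

**Completing the variance.** We add independent increments to the martingale, a classical device (see Bolthausen, 1982). They are used only in the proof.

Let $\Lambda$ be the positive part of $I-V_N$. Then $0\preceq\Lambda\preceq I$ and, by (6), $V_N+\Lambda\to I$ in probability. Let $\zeta_1,\dots,\zeta_N$ be i.i.d., uniform on $\{-1,1\}^d$ and independent of $\mathcal F_N$. Set

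$$\Delta_{N+k}=N^{-1/2}\Lambda^{1/2}\zeta_k,\qquad\zeta=N^{-1/2}\sum_{k\le N}\zeta_k=O_P(1).$$

The extended array satisfies $\sum_{t\le2N}\Delta_t\Delta_t^T\to I$ in probability and $\mathbb E\max_{t\le 2N}\|\Delta_t\|^2\to0$. McLeish's theorem, applied in each direction, gives

$$Z_N+\Lambda^{1/2}\zeta\xrightarrow{\ \mathcal L\ }\mathcal N(0,I).\tag{18}$$

**Removing the added noise.** By (7),

$$\Lambda\preceq m^{-1/2}(U_N+8I)+o_P(1)I.\tag{19}$$

By (6), $\|U_N^{-1}\|\le1+o_P(1)$. Hence $U_N^{-1}\Lambda U_N^{-1}=o_P(1)$, and (15) gives

$$\mathcal E_N\le(1+o_P(1))\,\|Z_N+\Lambda^{1/2}\zeta\|+o_P(1).$$

Together with (18), this proves (9).

**Asymptotic normality.** Let $\tau$ be the first time at which $\operatorname{tr}V_t>2d$. Then $\mathbb P[\tau\le N]\to0$. Under the additional assumptions,

$$\frac cN\,\mathbb E\sum_{t\le\tau\wedge N}\|W_t\|_F^2\le\mathbb E\operatorname{tr}V_{\tau\wedge N}\le2d+\mathbb E\max_{t\le N}\|\Delta_t\|^2.$$

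Thus $\overline W_N=O_P(1)$. Moreover, $\operatorname{tr}\mathcal G_N\le\sum_t\|Y_t-\theta^*\|^2=O_P(N+B^2)$, and $B^2=o(\lambda)$ with $\lambda=O(N)$. Hence $U_N=O_P(1)$. By (19), $\Lambda=o_P(1)$, and (10) follows from (18). ∎

### 6.5 Proof of Lemma 3.1

Part (a) is the sum of the recursion over $k$.

Let $A'=A_{k-1}-\gamma A_{k-1}h_kh_k^TA_{k-1}$, so that $A_k=A'+\gamma I$. If $A_{k-1}\succ0$, the Sherman–Morrison formula gives $A'\succ0$ and

$$(A')^{-1}=A_{k-1}^{-1}+\frac{\gamma h_kh_k^T}{1-\gamma h_k^TA_{k-1}h_k}\preceq A_{k-1}^{-1}+\gamma(\Gamma_k-\Gamma_{k-1}).\tag{20}$$

On the other hand, $(A')^{-1}=(A_k-\gamma I)^{-1}\succeq A_k^{-1}+\gamma A_k^{-2}$. Summing over $k$ yields $\sum_{k=1}^nA_k^{-2}\preceq\Gamma_n+\gamma^{-1}I$. Adding $A_0^{-2}=I$,

$$\frac1n\sum_{k=0}^{n-1}A_k^{-2}\preceq\frac{\Gamma_n+(1+\gamma^{-1})I}n.$$

Part (b) follows because $M\mapsto M^{-1/2}$ is convex and decreasing.

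We prove (c) by induction, the case $k=0$ being an equality. If it holds at step $k-1$, then (20) gives

$$A_k\succeq(c_{k-1}^{-1}I+\gamma\Gamma_k)^{-1}+\gamma I\succeq(c_k^{-1}I+\gamma\Gamma_k)^{-1}.$$

The last inequality holds because $c\mapsto c/(1+cy)$ is $1$-Lipschitz on $[0,\infty)$ for each $y\ge0$.

Finally, $A_n\preceq A_k+\gamma(n-k)I$ for all $k\le n$. If $\ell\le n$, average this inequality over $k=n-\ell,\dots,n-1$. If $\ell>n$, take $k=0$. Both cases give (d). ∎

### 6.6 Proof of Lemma 6.1

Define

$$K_t=s^{-1}I+cV_t,\qquad\Phi_t=\det(sK_t)^{-1/2}\exp\big(\tfrac12Z_t^TK_t^{-1}Z_t\big),$$

so that $\Phi_0=1$. Let $\tau$ be the first time at which $\Phi_t\ge e^x$ or $c\operatorname{tr}V_t>a^2$. For $t<\tau$,

$$Z_t^TK_t^{-1}Z_t\le2x+\ln\det(I+scV_t)\le2x+sa^2.\tag{21}$$

Hence $\|K_t^{-1}Z_t\|^2\le s(2x+sa^2)=2x(1+s)$. The variable $z=Z_t^TK_t^{-1}\Delta_{t+1}$ therefore satisfies $|z|\le r$.

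Set $p=c\,\Delta_{t+1}^TK_t^{-1}\Delta_{t+1}$. The Sherman–Morrison formula gives

$$Z_{t+1}^TK_{t+1}^{-1}Z_{t+1}-Z_t^TK_t^{-1}Z_t=\frac{2z-cz^2+p/c}{1+p}.\tag{22}$$

Also, $\det K_{t+1}=(1+p)\det K_t$ and $\ln(1+p)\ge p/(1+p)$. Thus

$$\ln\frac{\Phi_{t+1}}{\Phi_t}\le\frac1{1+p}\Big(z-\frac{cz^2}2\Big)+\frac p{1+p}\Big(-\frac{3r}2\Big).$$

For $|z|\le r<1/3$, both terms in parentheses are at most $\ln(1+z)$. So $\Phi_{t+1}\le(1+z)\Phi_t$. Since $z$ is conditionally centered, $(\Phi_{t\wedge\tau})$ is a supermartingale, and $\mathbb P[\Phi_{N\wedge\tau}\ge e^x]\le e^{-x}$.

Outside this event, $c\operatorname{tr}V_N\le a^2$ implies $\tau>N$. If also $cV_N\preceq I$, then (21) gives

$$\|Z_N\|^2\le(1+s^{-1})(2x+sa^2)=(a+\sqrt{2x})^2.\qquad∎$$

### 6.7 Proof of Proposition 4.1

In this proof, let $Z_t=\sum_{s\le t}\xi_s$ and $K_t=\lambda I+\sum_{s\le t}\xi_s\xi_s^T$. Consider the plane spanned by eigenvectors for the two smallest eigenvalues of $K_t$. Choose in it a unit vector $v$ orthogonal to $K_t^{-1}Z_t$, and set $\xi_{t+1}=\pm v$ with an independent fair sign.

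The second smallest eigenvalue of $K_t$ is at most $\lambda+t/(d-1)$. Hence $p=v^TK_t^{-1}v\ge(\lambda+t/(d-1))^{-1}$. Identity (22), with $c=1$ and $z=0$, gives

$$Z_N^TK_N^{-1}Z_N\ge\sum_{t=0}^{N-1}\frac1{1+\lambda+t/(d-1)}\ge(d-1)\ln\Big(1+\frac N{(d-1)(1+\lambda)}\Big).$$

The result follows from $N\widehat\Sigma_N\preceq K_N$ and $Z_N=N(\overline Y_N-\theta^*)$. ∎

### 6.8 Proof of Corollary 5.1

Let $u_t=\mathbb E\|\theta_t-\theta^*\|^2$ and $H=\nabla^2F(\theta^*)$. Strong convexity and the contraction property of the projection give

$$u_t\le(1-2/t)u_{t-1}+O(t^{\alpha-2}).$$

Multiplying by $t(t-1)$ and summing, we get $u_t=O(t^{\alpha-1})$. The orthogonality of the $\epsilon_t'$ and the Lipschitz property of the Hessian then give $\mathbb E\|\widehat H_t-H\|^2=O(t^{\alpha-1})$.

We have $Y_t=\theta^*+\xi_t+b_t$, where $\xi_t=-\widehat H_{t-1}^{-1}\epsilon_t$ and

$$b_t=\widehat H_{t-1}^{-1}\Big((\widehat H_{t-1}-H)(\theta_{t-1}-\theta^*)+H(\theta_{t-1}-\theta^*)-\nabla F(\theta_{t-1})\Big).$$

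Since $\|\widehat H_{t-1}^{-1}\|\le1/\mu$, the Cauchy–Schwarz inequality and Taylor's formula yield $\mathbb E\|b_t\|=O(t^{\alpha-1})$. Assumption 2 thus holds with $B=O(N^\alpha)$. Finally, $m^3B^2/\lambda=O(N^{2\alpha-1}\ln^4N)\to0$, so Theorem 4.2 applies. ∎
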